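# Functional Roles and the Limits of the Shapley Value Dichotomy for Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drastic Shapley value measures how much a fact contributes to a query answer. Bienvenu, Figueira and Lafourcade classified its data complexity for ontology-mediated queries (OMQs) consisting of an $\mathcal{ELHI}_\bot$ ontology and a connected, constant-free, homomorphism-closed query. The problem is in FP if the OMQ can be rewritten into a safe union of conjunctive queries, and #P-hard otherwise. We ask how far this extends to functional roles, under the same semantics (unique names, and inconsistent data entails every query).

First, the tractability criterion fails: one functionality axiom turns a #P-hard query into a tractable OMQ that is not FO-rewritable. The algorithm computes a determinant. Second, when the data has a single role name and that role is functional, we classify all connected constant-free monotone queries: those outside the reach of the determinant algorithm are #P-hard. Third, assuming FP ≠ #P, one constant destroys the dichotomy altogether. In particular, there is an $\mathcal{ALCF}$ instance query with polynomial-time evaluation whose Shapley value problem is neither in FP nor #P-hard, and tractability is undecidable for $\mathcal{ALCF}$ instance queries. These results also hold for probabilistic query evaluation.

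**Keywords:** Shapley value, ontology-mediated query answering, functional roles, probabilistic query evaluation, counting complexity

## 1. Introduction

The Shapley value divides the gain of a coalition among its members. Taking database facts as the members and the truth value of a query as the gain, one obtains the *drastic Shapley value*, a quantitative explanation of query answers [LBKS21]. The problem of computing it (SVC) is closely related to probabilistic query evaluation (PQE) [DFKM22, BFL24b].

Bienvenu, Figueira and Lafourcade [BFL24a] studied SVC for ontology-mediated queries. For an $\mathcal{ELHI}_\bot$ TBox and a connected, constant-free, homomorphism-closed query, they show that SVC is in FP if the OMQ is equivalent to a safe union of conjunctive queries (UCQ), and #P-hard otherwise. The criterion is decidable for conjunctive queries. They also extend the hardness of non-FO-rewritable OMQs to UCQs with constants. The dichotomies for PQE on homomorphism-closed graph queries have the same shape [DS12, JL12, AC22, Ama23]: genuine recursion always causes #P-hardness.

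Functional roles, which [BFL24a] leaves out of its dichotomy, are a natural next step. They are standard in ontology languages, and the theory of FO-rewritability used in that paper already covers them [BHLW16]. However, they break closure under homomorphisms. We show that this has substantial consequences.

We begin with a recursive OMQ that is tractable. The query "$r$ has a directed cycle" is #P-hard, but with the TBox $\{\mathsf{func}(r)\}$ its Shapley values can be computed by determinants. This holds on all ABoxes, including those in which $r$ is far from functional. No such example arises from a connected constant-free conjunctive query and an $\mathcal{ELHIF}_\bot$ TBox whose functional roles have no subroles: for these we prove that non-rewritability still implies hardness on arbitrary ABoxes.

We then determine the extent of the new tractable case for data with one functional role and any finite set of concept names. For every connected constant-free monotone query, SVC is either solved by a determinant or #P-hard. The boundary is delicate. Asking for a cycle whose edges $(x,y)$ all satisfy $B(x)\lor A(y)$ is tractable, whereas asking for $A(x)\lor A(y)$ is hard.

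Finally, we allow one constant, as is needed to explain an answer to a non-Boolean query. If FP ≠ #P, there are then OMQs of intermediate complexity, even over one role name. They also occur among $\mathcal{ALCF}$ instance queries, for which tractability is moreover undecidable.

The closest earlier result is that of Lutz and Wolter [LW17], who show that query *evaluation* under $\mathcal{ALCF}$ TBoxes has no PTime/coNP dichotomy unless PTime = NP. This does not settle the counting question, since a query that is easy to evaluate usually has a #P-hard Shapley value. We borrow two of their encoding devices. Keys in probabilistic data were studied for self-join-free conjunctive queries in [DRS11]. Our algorithm adapts the cycle-cancelling proof of the matrix-tree theorem (see [Zei85]). Our matching lower bound is inspired by work on variants of the determinant [MM13, Cur21].

Sections 2 and 3 give definitions and basic reductions. Section 4 presents the tractable example and treats conjunctive queries. Section 5 proves the dichotomy for one functional role, and Section 6 constructs the intermediate OMQs. Section 7 lists open questions.

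## 2. Preliminaries

### 2.1. Knowledge Bases

An *ABox* is a finite set of facts $A(x)$ and $r(x,y)$, where $A$ is a concept name, $r$ a role name, and $x,y$ individuals. As in [BFL24a], individuals denote themselves, so distinct individuals are never identified.

For a role name or inverse role $R$, the axiom $\mathsf{func}(R)$ states that $R$ is a partial function. It is violated by every *$R$-fork*, that is, every ABox $\{R(x,y),R(x,y')\}$ with $y\ne y'$.

The logics $\mathcal{ALCF}$, DL-Lite$_{\mathcal F}$ and $\mathcal{ELHIF}_\bot$ add functionality axioms to $\mathcal{ALC}$, DL-Lite$_{\mathsf{core}}$ and $\mathcal{ELHI}_\bot$. Following [BHLW16], in $\mathcal{ELHIF}_\bot$ neither a functional role nor its inverse may occur on the right of a role inclusion.

### 2.2. Queries

All queries are Boolean. An ABox $\mathcal A$ satisfies the OMQ $Q=(\mathcal T,q)$, written $\mathcal A\models Q$, if $q$ holds in every model of $\mathcal A$ and $\mathcal T$. In particular, inconsistent ABoxes satisfy $Q$. An *instance query* (IQ) has the form $A(c)$.

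A *minimal support* of a query is an inclusion-minimal ABox satisfying it. A query is:

- *monotone* if adding facts preserves it;
- *generic* (constant-free) if it is invariant under renaming individuals;
- *connected* if all its minimal supports are connected.

A *hom-closed* query is a possibly infinite union of constant-free conjunctive queries (CQs). A *$\{c\}$-hom-closed* query may also use the constant $c$. We disregard queries that are always true or always false, for which all our problems are trivial.

A connected monotone query holds in an ABox exactly when it holds in some component. If $q$ is connected and hom-closed, and $\mathcal T$ is in one of the logics above or in $\mathcal{SHIQ}$, then $(\mathcal T,q)$ is monotone, generic and connected. Indeed, a disjoint union of countermodels for the components is a countermodel for the whole ABox.

### 2.3. Complexity

We consider data complexity and polynomial-time Turing reductions, written $\le$. For a bipartite graph $G$ with sides $I,J$ of equal size $n$ and edge set $E$, let $\operatorname{pm}(G)$ be its number of perfect matchings. Computing $\operatorname{pm}(G)$ is #P-hard [Val79].

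## 3. Shapley Value: Definitions and Basic Reductions

### 3.1. The Computational Problems

Let $Q$ be monotone, and let the facts of $\mathcal A$ be partitioned into *endogenous* and *exogenous* ones. Start with the exogenous facts and add the endogenous facts in a uniformly random order. The drastic Shapley value of an endogenous fact $\mu$ is the probability that $Q$ becomes true on adding $\mu$. Computing it is the problem $\mathsf{SVC}_Q$.

In $\mathsf{PQE}_Q$, every fact has a rational probability. A random *world* contains each fact independently with its probability, and the task is to compute $\Pr(Q)$. In $\mathsf{SPPQE}_Q$ the probabilities lie in $\{p,1\}$ for an input value $p$. In $\mathsf{PQE}_Q(\frac12;1)$ they lie in $\{\frac12,1\}$. We also call facts of probability 1 exogenous.

Inputs are arbitrary ABoxes unless we explicitly restrict them to consistent ones.

### 3.2. Known Results

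The *safe* UCQs are those for which [DS12] gives a polynomial-time algorithm for PQE. The dichotomy of [BFL24a] is derived from the following theorem.

**Theorem 1** ([BFL24b, Corollaries 4.1 and 4.2]). *Let $q$ be a connected hom-closed query on ABoxes. Then $\mathsf{SVC}_q$ is in FP if $q$ is equivalent to a safe UCQ, and #P-hard otherwise.*

For $q_0=\exists x,y\;A(x)\land R(x,y)\land B(y)$, both $\mathsf{SVC}_{q_0}$ [LBKS21, Proposition 4.6] and $\mathsf{PQE}_{q_0}(\frac12;1)$ [PB83] are #P-hard.

The next lemma follows the method of [DFKM22, BFL24b]. We give the proof because our queries need not be hom-closed.

**Lemma 2.** *If $Q$ is monotone, then $\mathsf{SVC}_Q\le\mathsf{SPPQE}_Q\le\mathsf{PQE}_Q$. If $Q$ is also generic and connected, then $\mathsf{SPPQE}_Q\le\mathsf{SVC}_Q$.*

*Proof.* Give the $n$ endogenous facts probability $p$. By Owen's formula [Owe72], the Shapley value of $\mu$ is
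$$\int_0^1\big(\Pr\nolimits_p(Q\mid\mu\text{ present})-\Pr\nolimits_p(Q\mid\mu\text{ absent})\big)\,dp.$$
The integrand is a polynomial of degree less than $n$, which we can interpolate using $\mathsf{SPPQE}_Q$.

Conversely, let $Z(p)=\Pr_p(\neg Q)$ on $\mathcal A$. Add $k+1$ disjoint copies of a fixed minimal support, each having exactly one endogenous fact. Each of these new facts has Shapley value $\int_0^1(1-p)^kZ(p)\,dp$. The values for $0\le k\le n$ determine $Z$ through an invertible linear system, since the $(1-p)^k$ form a basis of the polynomials of degree at most $n$. ∎

### 3.3. Hardness Result for Bridges

A fact $R(a,b)$ of an ABox $M$ is a *bridge* if the individuals can be partitioned into two sets, one containing $a$ and the other $b$, so that no other fact meets both. We write $M_a$ and $M_b$ for the sets of facts inside the two parts. Here $R$ may be an inverse role.

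**Lemma 3.** *Let $Q$ be monotone, generic and connected. Suppose that a minimal support $M$ has a bridge $R(a,b)$ with $M_b\neq\emptyset$.*

1. *If every $R$-fork satisfies $Q$, then $\mathsf{SPPQE}_Q$ is #P-hard.*
2. *If $M_a\ne\emptyset$, then $\mathsf{PQE}_Q$ is #P-hard.*

*Proof.* Given $G$, take disjoint copies $M_a^i$ for $i\in I$ and $M_b^j$ for $j\in J$. Add an endogenous *edge fact* $R(a^i,b^j)$ for each edge $ij$. Mark one fact of $M_b$, and for part 2 also one fact of $M_a$. The copies of marked facts are endogenous, and all remaining facts are exogenous. Define
$$F(X,Y)=\sum_{\text{worlds }W\not\models Q}X^{\#\text{marked facts in }W}\;Y^{\#\text{edge facts in }W}.$$
By interpolation, $\mathsf{PQE}_Q$ yields $F(X,Y)$ and $\mathsf{SPPQE}_Q$ yields $F(X,X)$.

Put $X=-1$ and fix the set of edge facts. Suppose that a copy with a marked fact is touched by none of them. That copy is a union of components and is isomorphic to a proper subset of $M$. Toggling its marked fact therefore does not affect $Q$, and the corresponding terms cancel.

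In part 1, the surviving edge sets cover $J$ and contain no fork, so they are perfect matchings. For each of them, $Q$ fails exactly when all marked facts are absent. Hence $F(-1,-1)=(-1)^n\operatorname{pm}(G)$.

In part 2, the surviving edge sets cover $I\cup J$, and those of size $n$ are the perfect matchings. On each matched edge at most one of the two marked facts may be present, which gives a factor $1-1-1$. Hence the coefficient of $Y^n$ in $F(-1,Y)$ is $(-1)^n\operatorname{pm}(G)$. ∎

## 4. Functional Roles: First Results

### 4.1. A Tractable OMQ That Is Not FO-Rewritable

**Proposition 4.** *Let $q_\circ=\exists x\;r^+(x,x)$ and $Q_\circ=(\{\mathsf{func}(r)\},q_\circ)$. Then $\mathsf{SVC}_{q_\circ}$ is #P-hard, and $Q_\circ$ is not FO-rewritable, even w.r.t. consistent ABoxes. Nevertheless, $\mathsf{SVC}_{Q_\circ}$ and $\mathsf{PQE}_{Q_\circ}$ are in FP.*

*Proof.* By locality, no first-order sentence separates all long directed paths from all disjoint unions of a long path and a long cycle. These ABoxes are consistent, so $Q_\circ$ has no FO-rewriting. For the same reason $q_\circ$ is not equivalent to a UCQ, and Theorem 1 gives its hardness. The upper bounds are a special case of Theorem 7 below (see Example 8). ∎

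The worlds that falsify $Q_\circ$ are the forests whose edges point towards their roots, and the matrix-tree theorem counts such forests. If the data may mention only $r$, the same query is expressed by the CQ $\exists x\,t(x,x)$ with the axioms $\mathsf{func}(r)$, $r\sqsubseteq t$ and $\mathsf{trans}(t)$.

### 4.2. Conjunctive Queries

For conjunctive queries and Horn TBoxes without transitivity, non-rewritability still implies hardness.

**Theorem 5.** *Let $\mathcal T$ be an $\mathcal{ELHIF}_\bot$ TBox and $q$ a connected constant-free CQ. If $Q=(\mathcal T,q)$ is not FO-rewritable w.r.t. consistent ABoxes, then $\mathsf{SVC}_Q$ and $\mathsf{PQE}_Q$ are #P-hard on arbitrary ABoxes.*

*Proof.* By Lemma 2 it suffices to treat $\mathsf{SVC}_Q$. We only use ABoxes over the original signature. By [BHLW16, Proposition 3], we may thus assume that concept inclusions have the forms $A\sqsubseteq\bot$, $\top\sqsubseteq A$, $B\sqcap B'\sqsubseteq A$, $\exists R.B\sqsubseteq A$ and $A\sqsubseteq\exists R.B$, with $A,B,B'$ concept names.

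We first record a standard property:

> $(\dagger)$ If $\mathcal A\models Q$, the ABox $\mathcal A$ satisfies the functionality axioms, and $\mathcal A$ maps homomorphically to $\mathcal B$, then $\mathcal B\models Q$.

Suppose that $\mathcal I$ is a countermodel for $\mathcal B$. We extend $\mathcal A$ while maintaining a homomorphism to $\mathcal I$. Every element receives exactly the concept names of its image, and edges are closed under role inclusions.

Consider an element of $A$ and an axiom $A\sqsubseteq\exists R.B$. If $R$ is functional and the element already has an $R$-successor, the image of that successor must lie in $B$. Otherwise add a fresh $R$-successor and map it to a witness in $\mathcal I$. Functionality is preserved because functional roles have no subroles. The limit is a model of $\mathcal A$ and $\mathcal T$ that maps to $\mathcal I$, so it falsifies $q$. This proves $(\dagger)$.

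By [BHLW16, Theorem 9], non-rewritability gives, for every $k$, a consistent ABox satisfying $Q$ with the following properties:

- it consists of a core with trees attached, each tree edge being a single fact;
- deleting the core individuals makes $Q$ false;
- deleting the individuals at depth greater than $k$ makes $Q$ false.

A minimal support $M$ inside this ABox is connected. For large $k$, it therefore contains three consecutive tree edges. The middle one is a bridge $r(a,b)$ with both sides non-empty. If $r$ or $r^-$ is declared functional, Lemmas 3(1) and 2 finish the proof.

Otherwise, mark one fact on each side of the bridge. For an ABox $\mathcal D$ over $\{A,R,B\}$, construct $\mathcal D^*$ as follows. Take disjoint copies $M_a^x$ and $M_b^x$ for each individual $x$. Keep their marked facts exactly when $A(x)$, respectively $B(x)$, belongs to $\mathcal D$. Add $r(a^x,b^y)$ for each $R(x,y)\in\mathcal D$. Define $\mathcal D\models Q'$ iff $\mathcal D^*\models Q$.

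Every $\mathcal D^*$ satisfies the functionality axioms, so $Q'$ is hom-closed by $(\dagger)$. It is also connected, and $\mathsf{SVC}_{Q'}\le\mathsf{SVC}_Q$ by making the unmarked facts of the copies exogenous. Moreover, $\{A(x),R(x,y),B(y)\}$ is a minimal support of $Q'$, so $\mathsf{PQE}_{Q'}$ is #P-hard by Lemma 3(2). If FP = #P, there is nothing to prove. Otherwise $Q'$ is not equivalent to a safe UCQ, and Theorem 1 applies. ∎

**Remark 6.** Inconsistent inputs are needed here. The OMQ with TBox $\{\mathsf{func}(r),\exists r.A\sqsubseteq A\}$ and query $\exists x\,A(x)\land B(x)$ is not FO-rewritable. But consistent ABoxes over its signature have treewidth at most 2, so PQE on them is in FP by the tractability of MSO queries on probabilistic instances of bounded treewidth [ABS15].

## 5. A Dichotomy for One Functional Role

### 5.1. Statement

In this section, ABoxes use a finite set $\Sigma$ of concept names and one role name $r$. We consider monotone, generic, connected queries $Q$ that hold on every $r$-fork. These include all OMQs whose TBox is in $\mathcal{SHIQ}$ and contains $\mathsf{func}(r)$, and whose query is connected and hom-closed. The TBox and query may use further symbols that do not occur in the data.

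A set of facts is *local* if all its facts have the same first argument. A *cycle* is a simple directed $r$-cycle of length at least 2.

A *letter* is a subset of $\Sigma$, and the letter of an individual is the set of concept names asserted of it. A letter $a$ is *admissible* if $\{A(x)\mid A\in a\}\cup\{r(x,y)\}$, with $x\ne y$, does not satisfy $Q$.

For $\ell\ge2$, put $g(a_1\cdots a_\ell)=1$ if all $a_i$ are admissible and the cycle labelled $a_1,\dots,a_\ell$ satisfies $Q$. Otherwise put $g(a_1\cdots a_\ell)=0$. The function $g$ is invariant under rotation.

We call $Q$ *determinantal* if it satisfies two conditions.

- **(D1)** Every minimal support is local, or is a cycle together with concept assertions on its individuals.
- **(D2)** There are a partition $\Sigma=\Sigma^{\rm in}\uplus\Sigma^{\rm out}$ and a $\{0,1\}$-valued function $h$ such that, for all words of length $\ell\ge2$,
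$$g(a_1\cdots a_\ell)=\prod_{i=1}^{\ell}h(a_i^{\rm out},a_{i+1}^{\rm in}).$$
Here $a^{\rm in}=a\cap\Sigma^{\rm in}$, $a^{\rm out}=a\cap\Sigma^{\rm out}$ and $a_{\ell+1}=a_1$.

**Theorem 7.** *Let $Q$ be a monotone, generic, connected query on ABoxes over $\Sigma\cup\{r\}$ that holds on every $r$-fork. If $Q$ is determinantal, then $\mathsf{SVC}_Q$ and $\mathsf{PQE}_Q$ are in FP. Otherwise both are #P-hard.*

**Example 8.** Take the TBox $\{\mathsf{func}(r)\}$. Each query below satisfies (D1), and all its letters are admissible.

- The query $q_\circ$ is tractable, with $\Sigma=\emptyset$ and $h=1$.
- "There is a closed walk of odd length" is hard, because (D2) with $\Sigma=\emptyset$ forces $g$ to be constant.
- "There is a closed walk whose edges $(x,y)$ all satisfy $B(x)\lor A(y)$" is tractable, with $\Sigma^{\rm out}=\{B\}$ and $\Sigma^{\rm in}=\{A\}$.
- The same query with $A(x)\lor A(y)$ is hard. For $\Sigma=\{A\}$, condition (D2) would make $g$ a product of factors that each depend on one letter. This contradicts $g(\{A\}\,\emptyset)=1$ and $g(\emptyset\,\emptyset)=0$.

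The rest of this section proves Theorem 7. We begin by disposing of (D1).

**Claim 9.** *If (D1) fails, then $\mathsf{SPPQE}_Q$ is #P-hard.*

*Proof.* Let $M$ be a minimal support violating (D1). Forks are local and satisfy $Q$, so $M$ contains no fork. If every edge of $M$ were a loop or lay on a cycle, connectedness would make $M$ local or a labelled cycle. Hence some edge $r(a,b)$ lies on no directed closed walk.

Any such edge is a bridge: it separates the individuals that can reach $a$ from the others. If $M_b\ne\emptyset$, apply Lemma 3(1). Otherwise, since $M$ is not local, it contains an edge $r(a',a)$. This edge also lies on no closed walk, and its target side contains $r(a,b)$. Lemma 3(1) applies to it. ∎

From now on, assume (D1).

### 5.2. The Tractable Case

A vector $m\in[0,1]^\Sigma$ describes a *random letter*, which contains each $A$ independently with probability $m_A$. Ordinary letters are the 0/1 vectors. We extend $g$ to words of random letters by taking the expectation, with each position drawn independently.

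In a probabilistic ABox, every individual has a random letter, so $g(C)$ is defined for every cycle $C$. The *state* of $x$ in a world is the set of facts with first argument $x$. Distinct individuals have independent states. Let
$$z_x=\Pr(\text{the state of }x\text{ does not satisfy }Q),\qquad e_{xy}=\Pr(r(x,y)\text{ is the only edge leaving }x).$$
These numbers are computable in polynomial time. For $z_x$, sum over the letters and over the three cases of no edge, a loop, and one other edge.

**Claim 10.** *With $\Phi$ ranging over the sets of pairwise disjoint cycles of the ABox,*
$$\Pr(\neg Q)=\sum_\Phi\;\prod_{C\in\Phi}\Big(-g(C)\prod_{(x,y)\in C}e_{xy}\Big)\prod_{x\text{ not on }\Phi}z_x.\tag{1}$$

*Proof.* Consider a world in which no state satisfies $Q$. It has no fork, so its cycles are disjoint, and the letters on them are admissible. By (D1), the indicator of $\neg Q$ is the product of $1-g(C)$ over its cycles, evaluated on the letters of this world.

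Expand this product. The term for $\Phi$ is $(-1)^{|\Phi|}$ times the indicator of the following event:

- every cycle of $\Phi$ has letters with $g$-value 1;
- every individual on $\Phi$ has its cycle edge as its only outgoing edge;
- no other individual has a state that satisfies $Q$.

This event itself implies that no state satisfies $Q$, so the expansion is valid for all worlds. Taking expectations and using independence gives (1). ∎

Suppose now that (D2) holds. For $x\ne y$, let $h_{xy}$ be the expectation of $h$ on the out-part of the letter of $x$ and the in-part of the letter of $y$. The $2\ell$ half-letters on a cycle $C$ of length $\ell$ are independent, and each occurs in exactly one factor of (D2). Therefore $g(C)=\prod_{(x,y)\in C}h_{xy}$.

Define a matrix $N$ by
$$N_{xx}=z_x,\qquad N_{xy}=-e_{xy}h_{xy}\quad(x\ne y).$$
In the Leibniz expansion of $\det N$, a cycle of length $\ell\ge2$ receives the sign $(-1)^{\ell-1}(-1)^\ell=-1$. Thus (1) says that
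$$\Pr(\neg Q)=\det N.$$
Together with Lemma 2, this proves the upper bounds of Theorem 7.

### 5.3. The Hard Case

We connect (D2) to hardness through the following identity, required for all $m\in[0,1]^\Sigma$ and all non-empty words $u,w$ of ordinary letters:
$$g(mumw)=g(mu)\,g(mw).\tag{2}$$
It says that a cycle can be split at two individuals that have the same letter distribution.

**Claim 11.** *If (2) fails, then $\mathsf{PQE}_Q(\frac12;1)$ is #P-hard.*

The proof encodes matchings by making unwanted cycles cancel, an idea used for immanants in [Cur21]. That reduction uses negative edge weights, which are not available to us. We use a different gadget, whose signs are placed on individuals by interpolation.

*Proof.* Fix $u,w$ for which $\delta=g(mumw)-g(mu)g(mw)$ is a non-zero polynomial in $m$. It has degree at most 2 in each variable. As in [KS21], we can therefore fix $m\in\{0,\frac12,1\}^\Sigma$ with $\delta\ne0$.

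It follows that all letters of $u$ and $w$ are admissible, and that $m$ is admissible with some probability $\nu_1>0$. Let $\nu_0$ be the probability that an individual with letter $m$ and no edge does not satisfy $Q$.

*The construction.* Given $G$, create an exogenous directed path labelled $u$ for each vertex in $I$, and one labelled $w$ for each vertex in $J$. Write $\mathrm{first}(v)$ and $\mathrm{last}(v)$ for the ends of the path of $v$. For each edge $\{i,j\}$, add five *connectors*, all with the random letter $m$:

- a *hub*, with edges from $\mathrm{last}(i)$ and $\mathrm{last}(j)$, and edges to $\mathrm{first}(i)$ and $\mathrm{first}(j)$;
- for each $(v,v')\in\{i,j\}^2$, a *twin*, with an edge from $\mathrm{last}(v)$ and an edge to $\mathrm{first}(v')$.

For parameters $d,d'\ge2$, add edges to fresh unlabelled sinks until every hub has outdegree $d$ and every twin has outdegree $d'$. All edges outside the paths have probability $\frac12$.

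*Obtaining signs.* At a hub, each outgoing edge has $e_{xy}=2^{-d}$, and $z_x=2^{-d}(\nu_0+d\nu_1)$. The same holds at a twin with $d'$ in place of $d$. At $\mathrm{last}(v)$, which has some outdegree $d_v$, these values are $2^{-d_v}$ and $2^{-d_v}(1+d_v)$. All other factors $e_{xy}$ and $z_x$ in (1) are 1.

Put $\zeta=\nu_0+d\nu_1$ and $\eta=\nu_0+d'\nu_1$. Up to a known power of 2, the value of (1) is
$$\sum_\Phi\;\prod_{C\in\Phi}(-g(C))\cdot\zeta^{\#\text{unused hubs}}\,\eta^{\#\text{unused twins}}\prod_{v\text{ with unused path}}(1+d_v).$$
This is a polynomial in $\zeta,\eta$ of degree at most $5|E|$, and its coefficients do not depend on $d,d'$. Since $\nu_1>0$, we can interpolate it by varying $d$ and $d'$.

Substitute $\zeta=1/X$ and $\eta=-1/X$, and multiply by $X^{5|E|}$. Every cycle alternates between whole paths and connectors, and the total number of twins is even. The coefficient of $X^{2n}$ is therefore
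$$\sum_{\Phi\text{ using all }2n\text{ paths}}(-1)^{\#\text{used twins}}\prod_{C\in\Phi}(-g(C)).\tag{3}$$

*Cancellation.* A set $\Phi$ in (3) is specified by three choices:

1. the permutation $\pi$ of $I\cup J$ that sends each path to the next one on its cycle;
2. for each vertex $v$, an edge of $G$ containing $v$ and $\pi(v)$, to which we say that $v$ is *assigned*;
3. for each vertex $v$, a connector of its assigned edge leading from $v$ to $\pi(v)$, with no connector used twice.

All connectors have the same letter distribution, so $\prod_C(-g(C))$ depends only on $\pi$. Fix the first two choices and sum the signs over the third. An edge of $G$ contributes:

- $1$, if no vertex is assigned to it;
- $1-1=0$, if one vertex is assigned to it, as that vertex uses either the hub or its twin;
- $-1-1+1=-1$, if both endpoints are assigned to it, as at most one of them can use the hub.

Only assignments that come from perfect matchings survive. On each matched edge, $\pi$ either fixes both endpoints or exchanges them. These two options contribute $-g(mu)g(mw)$ and $g(mumw)$, respectively. Hence (3) equals $\delta^n\operatorname{pm}(G)$. ∎

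**Claim 12.** *If (2) holds, then so does (D2).*

*Proof.* If $g$ is identically 0, take $h=0$. Otherwise call a word *positive* if its $g$-value is 1. Let $H$ be the digraph with an arc $(a,b)$ whenever $b$ cyclically follows $a$ in some positive word. We also write $H(a,b)\in\{0,1\}$ for its adjacency function. Let $U$ be the set of letters incident with an arc.

*Step 1: the positive words are exactly the closed walks of $H$ of length at least 2.* We first show that every walk with at least two letters is a prefix of a positive word. For a single arc, this follows by rotation.

Consider a walk $u\,a\,b$ with $u$ non-empty. By induction, there are positive words $u\,a\,v$ and $a\,b\,v'$, where $v,v'$ may be empty. Rotating the first and applying (2) with $m=a$ shows that $a\,v\,u\,a\,b\,v'$ is positive. One of its rotations begins with $u\,a\,b$.

Now let $a\,u$ be a closed walk with $u$ non-empty. Then $a\,u\,a\,u$ is a prefix of a positive word $a\,u\,a\,u\,v$, and (2) gives $g(a\,u)=1$. The converse holds by the definition of $H$.

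*Step 2: a matrix of rank one.* For $t,s\in U$, define the multilinear polynomial
$$K_{ts}(m)=\mathbb E\,[H(t,a)H(a,s)],$$
where $a$ is drawn according to $m$. It is non-zero exactly when there is a two-step walk from $t$ to $s$.

Let $u$ be a walk from $s$ to $t$, and $w$ a walk from $s'$ to $t'$. Either may be a single letter. By Step 1, identity (2) becomes
$$K_{t's}\,K_{ts'}=K_{ts}\,K_{t's'}.\tag{4}$$
Every arc of $H$ lies on a closed walk. So no arc joins two strong components, and every strong component in $U$ contains a two-step walk. If there were two components, we could make the right side of (4) non-zero and the left side zero. Thus $U$ is strongly connected, and (4) holds for all $s,t,s',t'\in U$. Consequently, $K$ has rank one and no zero row or column.

*Step 3: separating the variables.* This step resembles the factorisation arguments of [DS12, KS21]. Divide a column of $K$ by the greatest common divisor of its entries, obtaining a vector $\alpha$. By unique factorisation, every column is a polynomial multiple of $\alpha$. Hence $K_{ts}=\alpha_t\beta_s$ with non-zero polynomials $\alpha_t,\beta_s$.

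All these products are multilinear, so no variable occurs both in some $\alpha_t$ and in some $\beta_s$. Let $\Sigma^{\rm in}$ consist of the concept names whose variables occur in $\alpha$, and let $\Sigma^{\rm out}$ be the rest. Evaluating at any letter $a$ gives
$$H(t,a)\,H(a,s)=\alpha_t(a^{\rm in})\,\beta_s(a^{\rm out})\qquad(t,s\in U).$$
This has two consequences.

- A letter $a$ lies in $U$ iff both vectors $\alpha(a^{\rm in})$ and $\beta(a^{\rm out})$ are non-zero. So combining the in-part of one letter of $U$ with the out-part of another gives a letter of $U$.
- For $a\in U$, the value $H(t,a)$ depends on $a$ only through $a^{\rm in}$, and $H(a,s)$ depends on $a$ only through $a^{\rm out}$.

Let $h$ be 1 precisely on the pairs $(a^{\rm out},b^{\rm in})$ for which $(a,b)$ is an arc. If the product in (D2) is 1, the first consequence puts all its letters in $U$, and the second shows that they form a closed walk. Conversely, the product is 1 on every closed walk. Step 1 now gives (D2). ∎

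By Claims 9, 11 and 12, $\mathsf{SPPQE}_Q$ is #P-hard whenever $Q$ is not determinantal. Lemma 2 completes the proof of Theorem 7.

## 6. No Dichotomy with One Constant

**Theorem 13.** *Assume FP ≠ #P. Each of the following classes contains an OMQ $Q$, with one constant and polynomial-time evaluation, such that none of $\mathsf{SVC}_Q$, $\mathsf{PQE}_Q(\frac12;1)$, $\mathsf{SPPQE}_Q$ and $\mathsf{PQE}_Q$ is in FP or #P-hard:*

1. *$\mathcal{ALCF}$ TBoxes with instance queries;*
2. *DL-Lite$_{\mathcal F}$ TBoxes with connected monadic Datalog queries;*
3. *DL-Lite$_{\mathcal F}$ TBoxes with connected $\{c\}$-hom-closed queries, over a single role name.*

*This holds both on arbitrary ABoxes and on consistent ABoxes, with no restriction on the ABox signature. For classes 1 and 2, it is moreover undecidable whether a given OMQ has $\mathsf{SVC}_Q$ in FP, and likewise for $\mathsf{PQE}_Q$.*

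Class 3 shows that genericity cannot be dropped from Theorem 7. Class 2 shows that disjunction is not needed.

### 6.1. Proof Idea via Frames

For a hom-closed query, a single suitable minimal support can be replicated into a #P-hard instance. Functional roles prevent this when the whole support is reachable from a constant, since a consistent world then contains at most one copy of it. Each size of support is tractable on its own, which leaves room to diagonalise over the permitted sizes.

Let
$$\mathcal T_0=\{\mathsf{func}(r),\ \mathsf{func}(s),\ \mathit{End}_r\sqsubseteq\neg\exists r.\top,\ \mathit{End}_s\sqsubseteq\neg\exists s.\top\}.$$
The *rectangle* $F_{k,l}$ has individuals $x_{ij}$ for $0\le i\le k$ and $0\le j\le l$. For each of them it contains:

- $r(x_{ij},x_{i-1,j})$ if $i>0$, and $\mathit{End}_r(x_{ij})$ if $i=0$;
- $s(x_{ij},x_{i,j-1})$ if $j>0$, and $\mathit{End}_s(x_{ij})$ if $j=0$.

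The *grid frame* of size $k$ is $F_{k,k}$, with $x_{kk}=c$. The *line frame* of size $k$ puts the same individuals on one $r$-path in decreasing lexicographic order, starting at $c$ and with $\mathit{End}_r$ on the last one. For line frames we omit the axioms on $s$.

Fix either kind of frame, and denote the frame of size $k$ by $F_k$. For $S\subseteq\mathbb N$, let $Q_S=(\mathcal T_0,q_S)$, where
$$q_S=\bigvee_{k\in S}\;\bigvee_{0\le i,j\le k}\big(F_k\land A(x_{0j})\land D(x_{ij})\land B(x_{i0})\big).$$
The individuals other than $c$ are read as existential variables. The query $q_S$ is connected and $\{c\}$-hom-closed. An ABox satisfies $Q_S$ iff it is inconsistent or satisfies $q_S$.

**Lemma 14.**

1. *On ABoxes with at most $n$ individuals, $Q_S$ agrees with $Q_{S\cap[0,n]}$.*
2. *If $S$ is finite, then $\mathsf{PQE}_{Q_S}$ is in FP.*
3. *An instance of $\mathsf{SVC}_{q_0}$ or $\mathsf{PQE}_{q_0}(\frac12;1)$ of encoding length $k$ can be translated in polynomial time into a consistent instance of the corresponding problem for $Q_S$. The answer is preserved whenever $k\in S$.*

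*Proof.* Suppose that $F_k$ maps into a consistent ABox, fixing $c$. The map is unique, because every individual of $F_k$ is reachable from $c$ along functional roles. The $r$-walk from $c$ ends at an individual without an $r$-successor, so it repeats no individual. Its length determines $k$ and is at least $k$. This proves part 1.

For part 2, discard the facts outside the signature of $Q_S$. As in Section 5, the state of $x$ consists of the facts with first argument $x$. A world is consistent iff all its states are. If there are $n$ individuals, each has $O(n^2)$ consistent states.

Since $S$ is finite, $q_S$ can be decided in a consistent world by starting at $c$ and adaptively reading a bounded number of states. There are polynomially many outcomes, and they are mutually exclusive. The probability of an outcome together with consistency is a product of two kinds of factors: the probability of each state read, and the probability that each unread state is consistent. Sum over the accepting outcomes and add the probability of inconsistency.

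For part 3, number the constants of the instance by integers in $[0,k]$, and make $F_k$ exogenous. Translate $A(j)$, $R(j,i)$ and $B(i)$ into $A(x_{0j})$, $D(x_{ij})$ and $B(x_{i0})$, keeping the status or probability of each fact. The resulting ABox is consistent. The only map of a frame into it that fixes $c$ is the identity on $F_k$. Hence, for $k\in S$, a world satisfies $q_0$ iff its translation satisfies $Q_S$. ∎

### 6.2. Choosing the Sizes

We need a set $S$ that a TBox can recognise. Let $\mathfrak M$ be a deterministic Turing machine with one two-way infinite tape. Suppose that it starts on cell 0 of the blank tape, runs forever, and writes the symbol $\star$ only on cell 0. Put
$$S_{\mathfrak M}=\{k\mid\text{cell 0 holds }\star\text{ at time }k\}.$$
Membership of $k$ can be tested in time polynomial in $k$. By the proof of Lemma 14(1), $Q_{S_{\mathfrak M}}$ can therefore be evaluated in polynomial time.

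The next proof is a delayed diagonalisation in the style of Ladner [Lad75] and Schöning [Sch82]. See [CTW08] for a similar use of gaps in a family of patterns.

**Lemma 15.** *If FP ≠ #P, there is a machine $\mathfrak M$ such that, for $Q=Q_{S_{\mathfrak M}}$, none of the problems in Theorem 13 is in FP or #P-hard.*

*Proof.* Enumerate the clocked polynomial-time oracle machines as $N_1,N_2,\dots$. There is a computable non-decreasing function $\rho$, with $\rho(n)>n$, such that the following hold for all $i\le n$.

- **(a)** With the trivial oracle, $N_i$ errs on an instance of $\mathsf{SVC}_{q_0}$ and on an instance of $\mathsf{PQE}_{q_0}(\frac12;1)$, both of length in $(n,\rho(n)]$.
- **(b)** For every $S_0\subseteq[0,n]$, the machine $N_i$ with oracle $\mathsf{PQE}_{Q_{S_0}}$ errs on some instance of #SAT, and on that instance queries only ABoxes with at most $\rho(n)$ individuals.

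Indeed, the witnesses can be found by exhaustive search. For (a) they exist because a polynomial-time machine errs infinitely often on a problem outside FP. For (b) they exist because the oracle is in FP by Lemma 14(2).

The machine $\mathfrak M$ keeps visited cells non-blank and works in phases. At the start of a phase it writes on cell 0, alternating between $\star$ and another marker. Let $n$ be the current time and $\ell$ the number of cells visited so far. The machine then computes $\rho(2^{\ell^2})$, visits that many new cells, and returns. It leaves the symbol on cell 0 unchanged while doing so.

Since $\mathfrak M$ uses unbounded space, it never repeats a configuration, so $n\le2^{O(\ell)}$. Thus $n\le2^{\ell^2}$ in all but finitely many phases, and those phases last beyond time $\rho(n)$. Consequently, $S=S_{\mathfrak M}$ contains infinitely many intervals $(n,\rho(n)]$ and is disjoint from infinitely many others.

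Suppose that $\mathsf{SVC}_Q$ or $\mathsf{PQE}_Q(\frac12;1)$ is in FP on consistent ABoxes. By Lemma 14(3), some $N_i$ solves the corresponding problem for $q_0$ on all instances whose length is in $S$. Choosing $n\ge i$ with $(n,\rho(n)]\subseteq S$ contradicts (a).

Suppose next that some $N_i$ reduces #SAT to $\mathsf{PQE}_Q$ on arbitrary ABoxes. Choose $n\ge i$ with $(n,\rho(n)]\cap S=\emptyset$, and let $S_0=S\cap[0,n]$. By Lemma 14(1), the oracles for $S$ and $S_0$ agree on all queries made in (b). This is again a contradiction.

Each problem in Theorem 13 is at least as hard as one of the two restricted problems, and reduces to $\mathsf{PQE}_Q$ on arbitrary ABoxes. ∎

With line frames, Lemma 15 proves Theorem 13 for class 3.

### 6.3. Expressing the Query in $\mathcal{ALCF}$ and Datalog

We now use grid frames. We borrow two ideas from [LW17]: testing whether a grid cell closes by means of an unconstrained concept, and replacing auxiliary names by concepts that the ABox cannot force.

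**Lemma 16.** *Let $S=S_{\mathfrak M}$. From $\mathfrak M$ one can compute:*

1. *an $\mathcal{ALCF}$ TBox $\mathcal T$, with the same consistent ABoxes as $\mathcal T_0$, such that $\mathcal A\models(\mathcal T,\mathit{Goal}(c))$ iff $\mathcal A\models Q_S$ or $\mathit{Goal}(c)\in\mathcal A$;*
2. *a connected monadic Datalog query $q$ such that $(\mathcal T_0,q)$ is equivalent to $Q_S$.*

*Proof.* We first arrange the computation in a table $\tau$. A *configuration symbol* is a tape symbol, together with the machine state if the head is on that cell.

- If $i<0$ or $j<0$, let $\tau(i,j)=\square$.
- If $i,j\ge0$ and $i+j=2t$, let $\tau(i,j)$ be the configuration symbol of cell $(i-j)/2$ at time $t$.
- If $i,j\ge0$ and $i+j$ is odd, let $\tau(i,j)$ be the pair $(\tau(i-1,j),\tau(i,j-1))$.

At an even position other than the origin, the two predecessors describe the three relevant tape cells at the previous time, with $\square$ standing for unvisited cells. The origin is the only position $i,j\geq 0$ with two predecessors $\square$. Hence there is a function $\theta$ on a finite alphabet, computable from $\mathfrak M$, such that
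$$\tau(i,j)=\theta\big(\tau(i-1,j),\tau(i,j-1)\big)\qquad(i,j\ge0).$$
Call a configuration symbol *accepting* if its tape symbol is $\star$. Then $\tau(i,j)$ is accepting iff $i=j\in S$.

*The axioms.* We use auxiliary concept names $P,A',B',W$, and a name $L_\gamma$ for each symbol $\gamma$. Let
$$\mathit{Sq}=(\exists r.\exists s.P\sqcap\exists s.\exists r.P)\sqcup(\exists r.\exists s.\neg P\sqcap\exists s.\exists r.\neg P).$$
Add the following axioms to $\mathcal T_0$, for all symbols $\alpha,\beta$ and all accepting $\gamma$:
$$
\begin{aligned}
\mathit{End}_r\sqcap\mathit{End}_s&\sqsubseteq L_{\theta(\square,\square)}&&\text{(A1)}\\
\mathit{End}_r\sqcap\exists s.(\mathit{End}_r\sqcap L_\beta)&\sqsubseteq L_{\theta(\square,\beta)}&&\text{(A2)}\\
\mathit{End}_s\sqcap\exists r.(\mathit{End}_s\sqcap L_\alpha)&\sqsubseteq L_{\theta(\alpha,\square)}&&\text{(A3)}\\
\exists r.L_\alpha\sqcap\exists s.L_\beta\sqcap\mathit{Sq}&\sqsubseteq L_{\theta(\alpha,\beta)}&&\text{(A4)}\\
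(\mathit{End}_r\sqcap A)\sqcup\exists r.A'&\sqsubseteq A'&&\text{(A5)}\\
(\mathit{End}_s\sqcap B)\sqcup\exists s.B'&\sqsubseteq B'&&\text{(A6)}\\
(D\sqcap A'\sqcap B')\sqcup\exists r.W\sqcup\exists s.W&\sqsubseteq W&&\text{(A7)}\\
L_\gamma\sqcap W&\sqsubseteq\mathit{Goal}&&\text{(A8)}
\end{aligned}
$$

For now, let $\mathcal A$ be a $\mathcal T_0$-consistent ABox that mentions neither $\mathit{Goal}$ nor an auxiliary name. Write $r(x)$ and $s(x)$ for the successors of $x$, where they exist. Say that $x$ has *shape* $(i,j)$ if some homomorphism from $F_{i,j}$ to $\mathcal A$ sends $x_{ij}$ to $x$. Both the shape and the homomorphism are unique.

*If $\mathcal A\models q_S$, then $\mathit{Goal}(c)$ is entailed.* The concept $\mathit{Sq}$ holds, for every interpretation of $P$, at each $x$ with $s(r(x))=r(s(x))$. By induction on $i+j$, every individual of shape $(i,j)$ thus belongs to $L_{\tau(i,j)}$ in every model. Axioms (A5)–(A8) then give $\mathit{Goal}(c)$.

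*If $\mathit{Goal}(c)$ is entailed, then $\mathcal A\models q_S$.* For a set $X$ of individuals, let $\mathcal I_X$ be the interpretation on $c$ and the individuals of $\mathcal A$ obtained by interpreting $P$ as $X$ and closing $\mathcal A$ under (A1)–(A8). It is a model. Call an individual *active* in it if it belongs to some $L_\gamma$. By assumption, $c$ is active in every $\mathcal I_X$.

Inspection of (A1)–(A4), together with consistency, shows two things. All successors of an active individual are active. And an active individual with both successors satisfies $\mathit{Sq}$.

Let $x$ be reachable from $c$ and have both successors. Then $x$ satisfies $\mathit{Sq}$ in every $\mathcal I_X$. In particular, $s(r(x))$ and $r(s(x))$ exist. Taking $X=\{s(r(x))\}$ shows that they are equal.

We now prove, by induction on derivations in $\mathcal I_\emptyset$, that every $x\in L_\gamma$ reachable from $c$ has a shape $(i,j)$ with $\gamma=\tau(i,j)$. For (A1) the shape is $(0,0)$. For (A2), the individual $s(x)$ carries $\mathit{End}_r$, so it has a shape $(0,j)$, and $x$ has shape $(0,j+1)$. The case (A3) is symmetric.

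For (A4), let $r(x)$ and $s(x)$ have shapes $(i_1,j_1)$ and $(i_2,j_2)$. Their common successor has shape $(i_1,j_1-1)=(i_2-1,j_2)$. By uniqueness, the two homomorphisms agree on the rectangle rooted at this successor. They therefore combine to give $x$ the shape $(i_2,j_1)$. In each of the four cases, the recurrence for $\tau$ yields $\gamma$.

Since (A8) applies at $c$, the shape of $c$ is $(k,k)$ for some $k\in S$. The derivation of $W(c)$ by (A5)–(A7) provides the facts $D(x_{ij})$, $A(x_{0j})$ and $B(x_{i0})$ in the image of the frame. So $\mathcal A\models q_S$.

*Hiding the auxiliary names.* Obtain $\mathcal T$ by replacing each auxiliary name $Y$ by $\forall s_Y.\exists t.\top$, where $s_Y$ and $t$ are fresh role names. The argument that $q_S$ entails $\mathit{Goal}(c)$ is unaffected by this substitution.

For the other direction, let $\mathcal A$ be any $\mathcal T_0$-consistent ABox. Form $\mathcal I_X$ on $c$ and all individuals of $\mathcal A$, using only the facts in the signature of $Q_S$. Then extend it as follows:

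- add a fresh element $o$, and a $t$-edge to $o$ from every other element;
- for each auxiliary $Y$, add an $s_Y$-edge to $o$ from every element outside $Y^{\mathcal I_X}$, including $o$ itself;
- add the remaining facts of $\mathcal A$.

Only $o$ lacks a $t$-successor, so $\forall s_Y.\exists t.\top$ has extension exactly $Y^{\mathcal I_X}$. No left-hand side of an inclusion holds at $o$. We therefore have a model of $\mathcal A$ and $\mathcal T$. It satisfies $\mathit{Goal}(c)$ only if $\mathcal I_X$ does or this fact belongs to $\mathcal A$. This proves part 1.

For part 2, read (A1)–(A3) and (A5)–(A8) as Datalog rules with goal $\mathit{Goal}(c)$, and replace (A4) by
$$L_{\theta(\alpha,\beta)}(x)\leftarrow r(x,y),\ s(x,y'),\ s(y,z),\ r(y',z),\ L_\alpha(y),\ L_\beta(y').$$
This rule tests the common successor directly, so the same two inductions apply. ∎

*Proof of Theorem 13.* Class 3 was treated above. For classes 1 and 2, apply Lemma 16 to the machine given by Lemma 15 for grid frames. The additional disjunct $\mathit{Goal}(c)$ does not affect the conclusion. It is absent from the instances of Lemma 14(3). It is also independent of $Q_S$, so PQE for the instance query reduces to $\mathsf{PQE}_{Q_S}$.

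For undecidability, given a Turing machine, let $\mathfrak M$ simulate it and write $\star$ permanently on cell 0 if the simulation halts. If it does not halt, then $S_{\mathfrak M}$ is empty, and all four problems are in FP by Lemmas 14(2) and 2. If it halts, then $S_{\mathfrak M}$ is cofinite, and all four are #P-hard by Lemma 14(3). ∎

## 7. Discussion and Future Work

The results of [BFL24a] combine three properties: there is a dichotomy, its tractable side is FO-rewritable, and its criterion is decidable for conjunctive queries. Each can fail in the presence of functional roles. Rewritability fails for a TBox with a single axiom (Proposition 4). Unless FP = #P, the dichotomy and its decidability fail for instance queries in every logic containing $\mathcal{ALCF}$ (Theorem 13). Theorems 5 and 7 identify two settings in which general lower bounds survive.

Several questions remain. We do not know whether Theorem 7 extends to data with several role names, where cycles may pass through the same individual along different roles. Nor do we know whether there is a dichotomy for $\mathcal{ELHIF}_\bot$ instance queries, since our intermediate examples use either disjunction in the TBox or recursion in the query. Finally, our lower bounds use exogenous facts, and the purely endogenous case is left open.
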